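# Approximating Minimal Reachability for Targets Generated with Actuator Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimal reachability problem asks for the fewest actuators that make one transfer of an $n$-dimensional linear system feasible. In the worst case it is far harder to approximate than minimal controllability. We show that arbitrarily weak actuator noise removes this gap, with no structural assumption on the system. Let the target be produced by an unknown set of $k$ actuators, which apply an arbitrary input plus white noise. For rational systems, given polynomially many digits of this one target, a polynomial-time algorithm finds with high probability at most $k(1+\ln(n/k))$ actuators that reach both the noisy and the noiseless target exactly. The order $\log n$ is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$. A second algorithm treats real systems and needs the target only to accuracy $\sqrt\epsilon/n$. It attains squared error $\epsilon$ with a number of actuators that is logarithmic in $1/\epsilon$. The factor multiplying this logarithm is $n^{o(1)}$ whenever $k$ and the signal-to-noise ratio are $n^{o(1)}$.

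## I. Introduction

In a power grid or a neural circuit, one often needs a single change of state and has no use for full controllability. Tzoumas, Jadbabaie and Pappas [1] showed that this weaker requirement can save almost all actuators, and that minimizing their number is NP-hard. Their paper raises two questions:

i. Is sparse reachability hard only because sparse controllability is?

ii. Does it have an $O(\log n)$ approximation algorithm, as sparse controllability does [2]?

In the worst case both answers are negative. Jadbabaie, Olshevsky, Pappas and Tzoumas [3] found that the greedy guarantee of [1] rests on an incorrect lemma. They also excluded a factor $2^{\Omega(\log^{1-\gamma}n)}$, for every $\gamma\in(0,1)$, unless NP has randomized quasi-polynomial algorithms. They left open which properties of the system would permit an approximation, and the recent survey [4] describes the problem as essentially inapproximable.

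We leave the system unrestricted and consider instead how the target arises. An adversary chooses the system, a set $S$ of $k$ actuators, and their input. Each actuator adds white noise of an arbitrarily small intensity. The designer sees the system and the resulting target, but neither $S$ nor the input. This is a smoothed model in the sense of Spielman and Teng [5]. If $S$ is optimal for the noiseless target, it is almost surely optimal for the noisy one. Thus every instance is arbitrarily close to instances of our model with the same optimum.

In this model, both answers become positive once the target is given to polynomially many digits. We recover the entire reachable subspace of $S$ from the single target. What remains is a controllability problem on that subspace, which we solve within a factor $1+\ln(n/k)$ (Theorem 2). The order $\log n$ cannot be improved (Theorem 1).

The recovery is arithmetic, so it is natural to ask what survives when the target is known only roughly. Theorem 3 needs an accuracy that is only a factor $n$ finer than the permitted distance to the target. It keeps the logarithmic dependence on the error that [1] sought. Its price is a factor $n^{1/R}$, for any fixed $R$, times a polynomial in $k$, $\log n$ and the signal-to-noise ratio.

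Our first algorithm combines the greedy rule of [2] with lattice basis reduction [6], a classical tool for finding integer relations [7]. Lattice reduction also solves random subset sum instances [8], and regression problems with random measurements and discrete coefficients [9]. In those works the matrix is random, whereas ours is adversarial. Sparse regression with an adversarial matrix is studied in [10] for random supports; our support is adversarial too. Our second algorithm uses Clarkson's reweighting [11] and a randomized selection of the kind introduced in [12]. The idea of randomizing so that one sample can be reused comes from [13]. Charging an item only for the rounds that affect it goes back to [14].

Section II sets up the model, and Section III states the results. Section IV discusses examples, and Section V concludes. The proofs are in the Appendix.

## II. Problem Formulation

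*Notation.* We write $[n]=\{1,\dots,n\}$ and assume $n\ge2$. The $j$-th unit vector is $e_j$, and $\|\cdot\|$ is the Euclidean or the spectral norm. For symmetric matrices, $X\preceq Y$ means that $Y-X$ is positive semidefinite.

### A. Model

Consider
$$\dot x=Ax+B_Tu,\qquad y=Cx,\qquad 0\le t\le\tau,$$
where $B_T$ is the diagonal zero-one matrix whose ones are indexed by the actuator set $T\subseteq[n]$. The matrix $C$ is $n\times n$ and may have zero rows. Taking $C=I$ gives state reachability, and other choices give the output reachability of [1]. By linearity we take $x(0)=0$. Define
$$\mathcal S(T)=\operatorname{span}\{CA^le_j: j\in T,\ 0\le l<n\},\qquad W_j=\int_0^\tau Ce^{At}e_je_j^\top e^{A^\top t}C^\top dt .$$
The outputs reachable at time $\tau$ form $\mathcal S(T)$, which is also the range of $W_T=\sum_{j\in T}W_j$ [15].

**Assumption 1.** The target is
$$v=\int_0^\tau Ce^{A(\tau-t)}B_S\,\big(u(t)\,dt+\sigma\,db(t)\big),$$
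where $S\subseteq[n]$ is nonempty, $u$ is deterministic and square integrable, $\sigma>0$, and $b$ is a standard Brownian motion in $\mathbb R^n$.

Equivalently, $v$ is Gaussian with covariance $\sigma^2W_S$, and its mean $\bar v$ is an arbitrary point of $\mathcal S(S)$. We call $\bar v$ the *nominal target*.

### B. Smoothed Minimal Reachability Problems

Let $\operatorname{opt}(v)=\min\{|T|:v\in\mathcal S(T)\}$. In the following problems, the designer knows the system and a vector $\hat v$ close to $v$. The error $\hat v-v$ may depend on $v$ in any way, but not on the designer's own random choices.

**Problem 1 (Exact reachability).** Find a small $T$ with $v\in\mathcal S(T)$.

**Problem 2 ($\epsilon$-close reachability).** Find a small $T$ with $\operatorname{dist}(v,\mathcal S(T))^2\le\epsilon$.

We compare $|T|$ with $|S|$. The next lemma explains when this is a comparison with the optimum.

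**Lemma 1.** *Almost surely, every $T$ with $v\in\mathcal S(T)$ satisfies $\mathcal S(T)\supseteq\mathcal S(S)$. In particular, if $|S|=\operatorname{opt}(\bar v)$, then $|S|=\operatorname{opt}(v)$ almost surely.*

The designer cannot create the noise of Assumption 1 without knowing $S$. Our results are therefore consistent with [3].

## III. Main Results

We first record the hardness that the noise does not remove. We then give one algorithm for each problem.

### A. Intractability of Problem 1

**Theorem 1.** *There is a constant $c_0>0$ for which the following holds unless $\mathrm{NP}\subseteq\mathrm{BPP}$. No randomized polynomial-time algorithm solves Problem 1 with $|T|\le c_0|S|\ln n$, with probability at least $2/3$, for all integer $A$ and all $\tau$, $S$ and $u$. This remains so if $C=I$, $\sigma=1/3$, $S$ is optimal for the nominal target, and the algorithm may read as many digits of $v$ as its running time allows.*

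### B. Approximation Algorithms

#### 1) Approximation algorithm for Problem 1

Let $A$ and $C$ have integer entries. Rational matrices reduce to this case by rescaling time and output. Fix an integer $a\ge\max\{n,\|A\|,\|C\|\}$ and put
$$H=2^na^{n^2}.$$

The subspace $\mathcal S(S)$ is defined by integer equations with polynomially many digits. The noise preserves these equations and, with high probability, destroys all other equations of comparable size. Algorithm 1 finds the ones that survive.

> **Algorithm 1**
>
> **Input:** $A$, $C$, a rational vector $\hat v$, and a rational accuracy $\eta>0$.
>
> 1. Compute an LLL-reduced basis of the lattice $\{(c,\;c^\top\hat v/\eta):c\in\mathbb Z^n\}$.
> 2. Let $Z$ consist of the parts $c$ of those basis vectors whose norm is at most $H$.
> 3. Let $\bar S=\{j\in[n]:\mathcal S(\{j\})\perp Z\}$ and $T=\emptyset$.
> 4. While $\mathcal S(T)\ne\mathcal S(\bar S)$, add to $T$ a node $j\in\bar S$ that maximizes $\dim\mathcal S(T\cup\{j\})$.
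>
> **Output:** $T$.

The algorithm is deterministic and runs in time polynomial in the bit length of its input [6].

**Lemma 2.** *Let $v\in\mathcal S(S)$, $k=|S|\geq1$ and $\|\hat v-v\|\le\eta$. Suppose that*
$$|c^\top v|>2\eta H\quad\text{for all }c\in\mathbb Z^n\setminus\mathcal S(S)^\perp\text{ with }\|c\|\le H.\tag{1}$$
*Then Algorithm 1 returns a set $T$ with $\mathcal S(T)=\mathcal S(S)$ and $|T|\le k(1+\ln(n/k))$.*

Every $v$ outside finitely many proper subspaces of $\mathcal S(S)$ satisfies (1) once $\eta$ is small enough. Under Assumption 1, polynomially many digits suffice.

**Theorem 2.** *Let $A$ and $C$ be integer matrices, let Assumption 1 hold with $|S|=k$, and let $\delta\in(0,1)$. There is an explicit $\eta_0$, independent of $S$ and $u$, with*
$$\log\frac1{\eta_0}=\log\frac1{\sigma\delta}+O\Big(n^3\log a+n\log\big(1+\tfrac1\tau\big)\Big),$$
*for which the following holds. If $\|\hat v-v\|\le\eta\le\eta_0$, then with probability at least $1-\delta$ Algorithm 1 returns a set $T$ with*
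$$\mathcal S(T)=\mathcal S(S),\qquad |T|\le k\Big(1+\ln\frac nk\Big).$$

The number of digits does not depend on the input, and it grows only logarithmically in $1/\sigma$. Hence the noise may be exponentially weaker than the signal. Together with Lemma 1, this gives a guarantee against the true optimum.

**Corollary 1.** *In Theorem 2, let $\bar v$ be any nonzero reachable target, and let $S$ be any optimal set for it. With probability at least $1-\delta$, the output makes both $v$ and $\bar v$ exactly reachable, and*
$$|T|\le(1+\ln n)\operatorname{opt}(v)=(1+\ln n)\operatorname{opt}(\bar v).$$

#### 2) Approximation algorithm for Problem 2

Now $A$ and $C$ are arbitrary real matrices. The designer knows $\sigma$, the Gramians $W_j$, an integer $k\ge|S|$, and a bound $\Upsilon\ge1$ on the signal-to-noise ratio:
$$\|u_i\|_{L^2[0,\tau]}\le\Upsilon\sigma\qquad(i\in S).\tag{2}$$
Put $\lambda=\sigma^2\max_j\|W_j\|$ and $\beta=\lceil\log_2n\rceil$. Choose $\epsilon\in(0,\lambda]$, $\delta\in(0,1)$ and an integer $R\in[\beta]$, and set
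$$N=k(\beta+2),\qquad \kappa=\frac{24\,\Upsilon k\beta N}{\delta},\qquad \Gamma=n^{1/R}\kappa^{8R+8},$$
$$h=\kappa^{-4R-2}\sqrt{\epsilon/n},\qquad m=\big\lceil\kappa^2\,\Gamma\ln(\lambda/h^2)\big\rceil .$$

Algorithm 2 keeps a weight on each node and samples actuators according to these weights. Each node then proposes a direction, orthogonal to the sample's reachable subspace, that it excites strongly and that a typical node barely excites. The target is used only to select one of these directions. The nodes that excite it gain weight.

> **Algorithm 2**
>
> If the bound (3) below is at least $n$, output $[n]$. Otherwise set $w_j=1$ for all $j$, and do the following for $t=1,\dots,N$.
>
> 1. Put $p_j=w_j/\sum_lw_l$. Draw $r$ uniformly from $\{0,\dots,m-1\}$, and let $T_t$ be the set formed by $r$ independent draws from $p$. Let $Q$ be the orthogonal projector onto $\mathcal S(T_t)^\perp$.
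> 2. Put $G_j=QW_jQ/\|QW_jQ\|$, with $G_j=0$ if $QW_jQ=0$. Put $\bar G=\sum_jp_jG_j$.
> 3. If the largest eigenvalue of $G_j-\frac{\Gamma N}{2}\bar G$ is at least $\frac12$, let $c_j$ be a unit eigenvector for it, chosen by a fixed rule. Otherwise let $c_j=0$.
> 4. Draw $J\in[n]$ with probability proportional to $|c_J^\top\hat v|^\beta$ (uniformly, if all these numbers vanish).
> 5. Multiply each $w_j$ by $1+\Gamma\,c_J^\top G_jc_J$.
>
> **Output:** $T=T_1\cup\dots\cup T_N$.

We count real arithmetic operations, random draws and symmetric eigendecompositions. Their number is polynomial in $n$.

**Theorem 3.** *Let Assumption 1 and (2) hold with $|S|\le k$, and let $\|\hat v-v\|\le\sqrt\epsilon/n$. The output of Algorithm 2 satisfies*
$$|T|\le n^{1/R}\,\kappa^{8R+12}\Big(1+\ln\frac\lambda\epsilon\Big).\tag{3}$$
*With probability at least $1-\delta$, both $v$ and $\bar v$ are within squared distance $\epsilon$ of $\mathcal S(T)$.*

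Here $\kappa=O(\Upsilon k^2\log^2n/\delta)$. The choice $R=\lceil\sqrt{\ln n/\ln\kappa}\,\rceil$ gives
$$|T|\le\kappa^{20}e^{9\sqrt{\ln n\,\ln\kappa}}\big(1+\ln(\lambda/\epsilon)\big).$$
The factor before the logarithm is $n^{o(1)}$ whenever $k\Upsilon/\delta=n^{o(1)}$. No condition number enters the bound.

The proof needs two facts. The first is that a node almost always has a direction to propose, unless the sample already covers it.

**Lemma 3.** *Fix a node $i$ and the weights at the start of a round. The probability that both $c_i=0$ and $\sigma^2\|QW_iQ\|>h^2$ in that round is at most $1/\kappa$.*

The second is that a node of $S$ leaves a visible trace in the direction it proposes. This is delicate, because the directions depend on earlier uses of the same target. We split each actuator's noise into $R$ layers of decreasing amplitude. A round uses up a layer only if that actuator's weight rises by more than $n^{1/R}$, so the layers never run out.

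## IV. Examples and Discussions

The examples below are analytical; we report no simulations.

### A. Star Network

Take $C=I$ and the star of [1], with $\dot x_0=-x_0+x_1+\dots+x_4$ and $\dot x_i=-x_i$ for $i=1,\dots,4$. For $\bar v=(1,1,1,0,0)$ the optimal set is $S=\{1,2\}$. Under (1), the equations found by Algorithm 1 are equivalent to $x_3=x_4=0$, so $\bar S=\{0,1,2\}$. Step 4 first selects a leaf, which yields dimension two, and then the other leaf. The output is optimal.

### B. Sparse Solutions of Linear Equations

For $A=0$, the subspace $\mathcal S(T)$ is the span of the columns of $C$ indexed by $T$. Problem 1 then asks for a sparse solution of $Cx=v$, and finding the sparsest one is NP-hard in the worst case [16]. Each greedy step adds one dimension, so under (1) Algorithm 1 returns at most $k$ columns. In this case there is no loss in sparsity, for any integer matrix and any support. Theorem 3 covers every real matrix, however strongly its columns are correlated.

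### C. Networks with Two Time Scales

Sometimes the noise exposes $S$ directly. Suppose $C=I$ and $\|A\|\tau\le1$. Then $v_i$ has variance $\Omega(\sigma^2\tau)$ for each $i\in S$, while $\mathbb E\|v\|^2=O(k\Upsilon^2\sigma^2\tau)$. For fixed $\delta$, the largest $O(k^3\Upsilon^2)$ entries of $v$ therefore include $S$ with probability $1-\delta$. For such systems, this rule is better than Algorithm 2.

That argument breaks down for outputs and for fast dynamics. For example, let $A=-M(I-\Pi)$, where $\Pi$ is any orthogonal projector. As $M\to\infty$ we have $W_j\to\tau\,\Pi e_je_j^\top\Pi$. Problem 2 then approaches sparse approximation by the columns of $\Pi$, which form an arbitrary tight frame. Theorem 3 holds uniformly in $M$.

## V. Concluding Remarks

For rational systems and precisely known targets, arbitrarily weak actuator noise makes minimal reachability as approximable as minimal controllability. For targets known only to inverse-polynomial accuracy, we obtain a guarantee that is logarithmic in the error.

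The two guarantees are far apart in their dependence on $k$. Theorem 2 is optimal in order but needs many digits. Theorem 3 needs few digits but is informative only when $k$ and $\Upsilon$ are at most a small power of $n$. We do not know whether $k\operatorname{polylog}(n\lambda/\epsilon)$ actuators can be found at the accuracy of Theorem 3 when $\Upsilon$ is bounded.

## Appendix: Proofs of the Main Results

### A. Lemma 1

The vector $v$ has a density on $\mathcal S(S)$. Almost surely it avoids each of the finitely many subspaces $\mathcal S(S)\cap\mathcal S(T)$ that are proper in $\mathcal S(S)$. This proves the first claim. Every set feasible for $v$ is then feasible for $\bar v$, so $\operatorname{opt}(\bar v)\le\operatorname{opt}(v)\le|S|$. ∎

### B. Theorem 1

Olshevsky [2] proved that, for some $c_0>0$, it is NP-hard to approximate within $c_0\ln n$ the least $|S|$ for which $(A,B_S)$ is controllable. After scaling, $A$ is an integer matrix. Let $S$ be a smallest such set, take an integer $a\ge\max\{n,\|A\|\}$, and put $\tau=1/a$ and $\sigma=1/3$. Then
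$$\|\sigma^2W_S\|\le\sigma^2\tau e^{2a\tau}<1.$$

Draw $\bar v$ from $N(0,I-\sigma^2W_S)$. It is reachable from $S$. Almost surely it lies in no proper subspace $\mathcal S(T)$, so $S$ is optimal for it. Adding the actuator noise gives $v\sim N(0,I)$.

This distribution does not involve $S$. It can be sampled to polynomially many digits in polynomial time, with negligible error probability. Run the supposed algorithm on such a sample. With probability at least $2/3$, up to the sampling error, it returns a feasible $T$ with $|T|\le c_0|S|\ln n$. By Lemma 1, this $T$ almost surely makes the system controllable. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

### C. Lemma 2

Let $U=\mathcal S(S)$ and $d=\dim U^\perp$. The generators $CA^le_j$ of $U$ are integer vectors of norm at most $a^n$. If $d\geq1$, Cramer's rule gives a basis of $U^\perp$ whose nonzero entries are, up to sign, minors of order $n-d$ of the matrix of generators. By Hadamard's inequality, these basis vectors have norm at most $\sqrt n\,a^{n(n-1)}\le a^{n^2}$.

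For $c\in U^\perp$ we have $|c^\top\hat v|\le\eta\|c\|$. So the lattice contains $d$ independent vectors of norm at most $\sqrt2\,a^{n^2}$. By [6, Proposition 1.12], if a lattice of rank $n$ contains $d$ independent vectors of norm at most $L$, then the first $d$ vectors of a reduced basis have norm at most $2^{(n-1)/2}L$. Therefore $Z$ contains at least $d$ independent vectors.

Conversely, each $c\in Z$ satisfies $\|c\|\le H$ and $|c^\top\hat v|\le\eta H$. Hence $|c^\top v|\le2\eta H$, and (1) forces $c\in U^\perp$. Thus $Z$ spans $U^\perp$. It follows that $S\subseteq\bar S$ and $\mathcal S(\bar S)=U$.

Consider an iteration of Step 4, and let $D=\dim U-\dim\mathcal S(T)>0$. The $k$ subspaces $\mathcal S(\{i\})$, $i\in S$, span $U$. So one of them raises the dimension by at least $\max\{1,D/k\}$, and so does the greedy choice. The integral of $1/\max\{1,x/k\}$ between the new and the old value of $D$ is then at least one. The number of iterations is consequently at most
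$$\int_0^n\frac{dx}{\max\{1,x/k\}}=k\Big(1+\ln\frac nk\Big).\qquad∎$$

### D. Theorem 2

Put
$$t_*=\min\Big\{\tau,\frac1{6Ha^{n+1}}\Big\},\qquad \omega=\Big(\frac{t_*}{2n}\Big)^n,\qquad \eta_0=\frac{\delta\sigma\omega}{(3H)^{n+1}} .$$
The quantity $\log(1/\eta_0)$ has the stated size.

Fix $c\in\mathbb Z^n\setminus\mathcal S(S)^\perp$ with $\|c\|\le H$. For some $i\in S$, the function $f(t)=c^\top Ce^{At}e_i$ has a nonzero derivative at $0$ of some order less than $n$. Let $l\geq0$ be the least such order. Since $f^{(l)}(0)$ is an integer, $|f^{(l)}(0)|\ge1$.

On $[0,t_*]$ we have $|f^{(l+1)}(t)|\le Ha^{n+1}e^{at}\le3Ha^{n+1}$. Thus $f^{(l)}$ keeps its sign there and has modulus at least $1/2$. Integrating $l$ times gives $|f(t)|\ge t^l/(2\,l!)$, so
$$c^\top W_Sc\ \ge\ \int_0^{t_*}f^2\,dt\ \ge\ \frac{t_*^{2l+1}}{4(2l+1)(l!)^2}\ \ge\ \omega^2 .$$

Hence $c^\top v$ is Gaussian with standard deviation at least $\sigma\omega$. Whatever its mean,
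$$\mathbb P(|c^\top v|\le2\eta_0H)\le\frac{2\eta_0H}{\sigma\omega}.$$
There are at most $(3H)^n$ such vectors $c$. So (1) holds for every $\eta\le\eta_0$ with probability at least $1-\delta$, and Lemma 2 applies. ∎

### E. Lemma 3

Draw $j_1,\dots,j_m$ independently from $p$, and let $Q_r$ be the projector obtained from the first $r$ draws. Put
$$q=4\beta,\qquad X_r=\sigma^2Q_rW_iQ_r,\qquad \Phi_r=\operatorname{tr}X_r^q .$$
Call $r$ *bad* if the event of the lemma occurs for $Q=Q_r$. We bound the expected number of bad $r<m$. Below, $G_j$ and $\bar G$ are computed from $Q_r$.

We have $Q_{r+1}=Q_r-P$, where $P$ projects onto the range of $G_{j_{r+1}}$. In particular $P\succeq G_{j_{r+1}}$. Also $X_{r+1}=Q_{r+1}X_rQ_{r+1}$. Apply Jensen's inequality $(y^\top X_ry)^q\le y^\top X_r^qy$ to an orthonormal eigenbasis of $X_{r+1}$ in the range of $Q_{r+1}$. This gives
$$\Phi_{r+1}\le\operatorname{tr}(Q_{r+1}X_r^q)\le\Phi_r-\operatorname{tr}(G_{j_{r+1}}X_r^q).\tag{4}$$
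When $\Phi_r>0$, put $d_r=1-\Phi_{r+1}/\Phi_r\in[0,1]$.

Suppose $r$ is bad. Since $c_i=0$, we have $\bar G\succeq\frac2{\Gamma N}(G_i-\frac12I)$. Since $\|G_i\|=1$, the power mean inequality gives
$$\operatorname{tr}G_i^{q+1}\ge n^{-1/q}(\operatorname{tr}G_i^q)^{1+1/q}\ge\tfrac34\operatorname{tr}G_i^q .$$
The matrix $X_r$ is a positive multiple of $G_i$, so (4) yields
$$\mathbb E[d_r\mid j_1,\dots,j_r]\ \ge\ \frac{\operatorname{tr}(\bar GG_i^q)}{\operatorname{tr}G_i^q}\ \ge\ \frac1{2\Gamma N}.$$

Every bad $r$ has $\Phi_r>h^{2q}$, and the indices $r<m$ with this property form an initial segment. Use $d_r\le1$ at its last index and $d_r\le\ln(\Phi_r/\Phi_{r+1})$ at the others. Since $\Phi_0\le n\lambda^q$, the sum of $d_r$ over the segment is at most
$$1+\ln n+q\ln(\lambda/h^2)\le6\beta\ln(\lambda/h^2).$$
The expected number of bad indices is therefore at most $12\beta N\Gamma\ln(\lambda/h^2)\le m/\kappa$. The algorithm chooses $r$ uniformly among $m$ values, which proves the lemma. ∎

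### F. Theorem 3

We may assume that the bound (3) is less than $n$. Then $\kappa^{4R+5}\le\sqrt n$, so
$$\|\hat v-v\|\le h/\kappa^3.\tag{5}$$
We use $\kappa\ge\max\{72,\,24\beta N,\,12k,\,\Upsilon\}$ throughout.

**Step 1: size of the output.** We have $|T|\le N(m-1)\le N\kappa^2\Gamma\ln(\lambda/h^2)$. Moreover,
$$\ln\frac\lambda{h^2}=\ln\frac\lambda\epsilon+\ln n+(8R+4)\ln\kappa\le13\beta\ln\kappa\,\Big(1+\ln\frac\lambda\epsilon\Big).$$
Since $13\beta N\ln\kappa\le\kappa^2$, the bound (3) follows.

**Step 2: layers and levels.** Put $\|c\|_i=\sigma(c^\top W_ic)^{1/2}$. Write
$$v=\sum_{i\in S}\big(\mu_i+\sigma W_i^{1/2}\xi_i\big),$$
where $\mu_i$ is the contribution of $u_i$ and the $\xi_i$ are independent standard Gaussian vectors. By (2) and the Cauchy–Schwarz inequality, $|c^\top\mu_i|\le\Upsilon\|c\|_i$ for all $c$.

Let $\theta_\ell=\kappa^{-4\ell}$ for $1\le\ell\le R$, and choose $\theta_0>0$ so that $\sum_{\ell=0}^R\theta_\ell^2=1$. On an enlarged probability space we may write
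$$\sigma W_i^{1/2}\xi_i=\sum_{\ell=0}^R\theta_\ell z_{i\ell},\qquad z_{i\ell}\sim N(0,\sigma^2W_i),$$
where the $z_{i\ell}$ are independent of one another and of the algorithm's random bits.

In a given round, put $\alpha_i=\sigma\|QW_iQ\|^{1/2}$, $\alpha=\max_{i\in S}\alpha_i$ and $s_j=c_j^\top\hat v$. Every $c_j$ lies in the range of $Q$, so
$$\|c_j\|_i^2=\alpha_i^2\,c_j^\top G_ic_j\le\alpha_i^2.\tag{6}$$
If $c_j\ne0$, its definition gives $c_j^\top G_jc_j\ge\frac12$ and $c_j^\top\bar Gc_j\le1/(\Gamma N)$. Each round therefore multiplies the total weight by at most $1+1/N$. Consequently,
$$w_j\le en\quad\text{for all }j\text{, at all times.}\tag{7}$$

Say that a round *charges* $i$ if $c_J^\top G_ic_J\ge\kappa^{-8}$. Such a round multiplies $w_i$ by at least $n^{1/R}\kappa^{8R}$. By (7), fewer than $R$ rounds charge $i$. The *level* $\ell_i$ in a round is one plus the number of earlier rounds that charged $i$. Thus $1\le\ell_i\le R$.

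We generate the samples $T_t$ from independent random seeds. Once the seeds are fixed, the weights, projector, directions and levels in round $t$ depend only on the earlier selections $J_1,\dots,J_{t-1}$. We call this sequence a *history*.

**Step 3: regular rounds make progress.** Call a round *regular* if $\alpha>\kappa^{4R}h$ and the following hold:

- (a) every $i\in S$ has $c_i\ne0$ or $\alpha_i\le h$;
- (b) $|c_j^\top z_{i\ell}|\le\kappa\|c_j\|_i$ for all $j\in[n]$, $i\in S$ and $0\le\ell\le R$;
- (c) $|s_J|\ge\max_j|s_j|/\kappa$;
- (d) $|c_i^\top v|\ge\theta_{\ell_i}\alpha_i/\kappa$ for every $i\in S$ with $c_i\ne0$.

In a regular round, put $M=\max_j|c_j^\top v|$. Applying (a) and (d) to a node that attains $\alpha$ gives $M\ge\theta_R\alpha/\kappa>h/\kappa$. It follows that $M\ge\theta_{\ell_i}\alpha_i/\kappa$ for every $i\in S$: use (d) if $c_i\ne0$, and $\alpha_i\le h$ otherwise. By (5) and (c), $|s_J|\ge M/(2\kappa)$. Hence
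$$|s_J|\ge\frac{\max\{h,\ \theta_{\ell_i}\alpha_i\}}{2\kappa^2}\qquad(i\in S).\tag{8}$$

From (5) and (8) we get $|c_J^\top v|\ge|s_J|/2\ge\theta_R\alpha/(4\kappa^2)$. From (b), (6) and $\sum_\ell\theta_\ell\le2$ we get
$$|c_J^\top v|\le(\Upsilon+2\kappa)\sum_{i\in S}\|c_J\|_i\le3k\kappa\,\alpha\max_{i\in S}(c_J^\top G_ic_J)^{1/2}.$$
So some $i\in S$ has $c_J^\top G_ic_J\ge\kappa^{-8R-8}\ge1/\Gamma$, and its weight at least doubles. By (7), each weight doubles at most $\beta+1$ times. Since $N>k(\beta+1)$, some round is not regular.

**Step 4: conditions (a)–(c).** By Lemma 3, (a) fails in some round with probability at most $kN/\kappa$.

Condition (c) fails in a given round with probability at most $n\kappa^{-\beta}\le2/\kappa$.

For (b), fix the seeds. Over all rounds and all histories there are at most $2n^N\le2e^{\kappa/24}$ directions $c_j$, and this collection does not depend on the noise. A Gaussian tail bound shows that (b) fails in some round with probability at most
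$$4k(R+1)\,e^{\kappa/24-\kappa^2/2}\le1/\kappa.$$

**Step 5: condition (d).** Fix $t\in[N]$, $i\in S$ and $\ell\in[R]$. Let $E$ be the event that rounds $1,\dots,t-1$ are regular, that $i$ has level $\ell$ in round $t$, and that (d) fails for $i$ in round $t$. We claim that
$$\mathbb P(E)\le4/\kappa.\tag{9}$$

We compare the selections with a reference process that does not see $z_{i\ell}$. Fix the seeds, and put $\tilde v=v-\theta_\ell z_{i\ell}$. In each round of each history, define $\tilde s_j=c_j^\top\tilde v$ and
$$\mathcal J=\begin{cases}[n],&\text{if }\ell_i<\ell,\\ \{j:c_j^\top G_ic_j<\kappa^{-8}\},&\text{otherwise.}\end{cases}$$
For $j\in\mathcal J$, let
$$\tilde\pi(j)=|\tilde s_j|^\beta\Big/\sum_{j'\in\mathcal J}|\tilde s_{j'}|^\beta.$$
Put $\tilde\pi(j)=0$ if $j\notin\mathcal J$ or if the denominator vanishes. The *reference probability* of a history is the product of the numbers $\tilde\pi(J)$ along it. The reference probabilities of the histories of length $t-1$ sum to at most one, and they do not depend on $z_{i\ell}$.

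Now take values of the noise and of $\hat v$, and a history, for which $E$ holds. Consider any round before $t$. There are two cases.

- If $\ell_i<\ell$, then $\mathcal J=[n]$ and $\theta_\ell\le\kappa^{-4}\theta_{\ell_i}$.
- If $\ell_i=\ell$, the round does not charge $i$, so $J\in\mathcal J$. By (6), $\|c_j\|_i\le\kappa^{-4}\alpha_i$ for all $j\in\mathcal J$.

In both cases $J\in\mathcal J$, and $\theta_\ell\|c_j\|_i\le\kappa^{-4}\theta_{\ell_i}\alpha_i$ for all $j\in\mathcal J$. Using (5), (b) and (8), we obtain
$$|s_j-\tilde s_j|\le\frac{h+\theta_{\ell_i}\alpha_i}{\kappa^3}\le\frac4\kappa|s_J|\qquad(j\in\mathcal J).$$
Therefore $|\tilde s_J|\ge(1-4/\kappa)|s_J|$. By Minkowski's inequality and $n^{1/\beta}\le2$,
$$\Big(\sum_{j\in\mathcal J}|\tilde s_j|^\beta\Big)^{1/\beta}\le\Big(1+\frac8\kappa\Big)\Big(\sum_{j=1}^n|s_j|^\beta\Big)^{1/\beta}.$$
So the actual probability of selecting $J$ in this round is at most
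$$\Big(\frac{1+8/\kappa}{1-4/\kappa}\Big)^{\beta}\tilde\pi(J)\le e^{16\beta/\kappa}\,\tilde\pi(J).$$
Multiply over the rounds and use $e^{16\beta N/\kappa}\le2$. The actual probability of the history is at most twice its reference probability.

It remains to integrate over $z_{i\ell}$, with the seeds and the other layers fixed. For a fixed history with $c_i\ne0$ in round $t$, the variable
$$c_i^\top v=c_i^\top\tilde v+\theta_\ell\,c_i^\top z_{i\ell}$$
is Gaussian with standard deviation $\theta_\ell\|c_i\|_i\ge\theta_\ell\alpha_i/\sqrt2>0$. Its modulus is below $\theta_\ell\alpha_i/\kappa$ with probability at most $2/\kappa$. Summing this bound against twice the reference probabilities proves (9).

**Step 6: conclusion.** By Markov's inequality, $\|\xi_i\|\le\kappa\sqrt n$ for all $i\in S$, except with probability $k/\kappa^2\le1/\kappa$. Add this to the probabilities in Step 4 and to (9), summed over $t$, $i$ and $\ell$. The total is at most
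$$\frac{1+kN+2N+1+4kNR}{\kappa}\le\frac{9kN\beta}{\kappa}\le\delta .$$

Outside these events, the first round that is not regular satisfies (a)–(d). It must therefore have $\alpha\le\kappa^{4R}h=\kappa^{-2}\sqrt{\epsilon/n}$. In that round,
$$\max\{\|Qv\|,\|Q\bar v\|\}\le\sum_{i\in S}\alpha_i\big(\Upsilon+\|\xi_i\|\big)\le2k\kappa\sqrt n\,\alpha\le\sqrt\epsilon .$$
The output $T$ contains the sample of that round. Hence both $v$ and $\bar v$ are within squared distance $\epsilon$ of $\mathcal S(T)$. ∎
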